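\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\title{A Short Proof of a Corrected Implementation Theorem for Assignment with Interdependent Valuations and Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daddario, McLean and Postlewaite (2023) study an assignment mechanism that pays buyers for their signals, posts the resulting posterior, and then runs VCG. We give a short proof of their main theorem, with one necessary correction to its statement. In their model, states and signals are finite, the prior has full support, distinct signals induce distinct beliefs about the other signals, true valuations are bounded, and true and reported costs are nonnegative. We show that, with suitable rewards, honesty in both stages is a best response to all second-stage strategies of the other buyers, provided that they report their signals honestly. The original proof uses this proviso but the printed statement omits it, and without it the statement is false. Our proof needs no comparison of posteriors: in the second stage an honest buyer earns at least zero, and no buyer earns more than the bound on valuations.
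\end{abstract}

\section{Introduction}

Consider a regulator who must assign spectrum licenses to firms. What a license is worth to a firm, and how much the firm suffers from interference, depend on a state that nobody observes. Each firm holds a private signal about that state, so valuations are interdependent. \citet{DMP}, henceforth DMP, propose that the regulator proceed in two stages. She first pays the firms to report their signals and posts the implied posterior. She then runs a VCG mechanism at that posterior. The main result of DMP, their Theorem 1, is that the first-stage payments can be chosen to support honesty in both stages.

The difficulty is that a firm may lie about its signal, thereby moving the posterior and its rivals' bids, and then adapt its own bid. DMP seek to bound the gain from this double deviation by the distance between the true and the posted posteriors. They use two perturbation lemmas and a telescoping decomposition of the payoff difference.

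We observe that the two continuations need not be compared with each other. Suppose that valuations are at most $M$ and that true and reported costs are nonnegative. If all signals are reported honestly, a firm that bids honestly earns at least $0$ in the second stage. Whatever anyone reports, no firm earns more than $M$ there. It is therefore enough that a false signal forfeit $M$ in expected rewards. A scoring rule arranges this when there are finitely many signals and distinct signals induce distinct beliefs about the others. The complete proof is in Section~\ref{sec:proof1} and invokes no earlier result.

One correction is unavoidable. As printed, DMP's solution concept asks that honesty be optimal even against rivals who misreport their signals. With that wording the theorem is false (Proposition 1), so we do not prove it. We prove, under DMP's hypotheses, the statement that their proof addresses: rivals report their signals honestly and behave arbitrarily afterwards.

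DMP also use their distance bound for large markets with conditionally independent signals. Section~\ref{sec:large}, which is not needed for the main theorem, shows that their conclusion there fails against arbitrary second-stage strategies. It does hold against rivals whose bids lie in $[0,M]$ and do not react to the posted posterior.

\section{Related Work}

The model, the game and the solution concept are those of DMP, who adapt the two-stage design of \citet{MP17}.\footnote{All references to DMP are to the arXiv text dated March 15, 2023. A later revision exists (PIER Working Paper 23-009, October 2023). We have not had access to the full text of any later version, and our corrections concern only the arXiv text.} Both papers build on \citet{MP04,MP15}, where agents with little influence on the posterior can be kept honest with small rewards. That idea underlies Section~\ref{sec:large}, but it plays no role in our proof of the main theorem.

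The ingredients of that proof are classical. The second stage is the mechanism of \citet{V}, \citet{C} and \citet{G}. DMP already note that it is strategy-proof, is individually rational and has nonpositive transfers, and we reprove these facts. The use of correlation to make lying expensive goes back to \citet{CM85,CM88}. \citet{MRZ} and \citet{MPZJ} score a report against the reports of others, and scale the score until it outweighs bounded competing incentives. We borrow this device, with the quadratic score of \citet{B}. Our contribution is to notice that individual rationality and the sign of the transfers already supply the bound that the device requires, uniformly over all second-stage strategies, and that this bound cannot in general be improved.

\section{Preliminaries}

\subsection{States, Signals and Payoffs}

There are $n$ buyers, $n$ objects and a finite set $\Theta$ of states. Buyer $i$ privately observes a signal $b_i$ in a finite set $B_i$, and $B=\prod_iB_i$. We write $\|\cdot\|$ for the 1-norm and $\|\cdot\|_2$ for the 2-norm.

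In state $\theta$, object $j$ is worth $u_{ij}(\theta)$ to buyer $i$, and supplying it to him costs its seller $v_{ij}(\theta)$. If $i$ holds $j$ while buyer $p\ne i$ holds object $q\ne j$, then $i$ bears an externality cost $c_{ij}^{pq}(\theta)$. All these numbers lie in $[0,M]$, where $M>0$. For a function $a$ of the state and a distribution $\pi\in\Delta(\Theta)$, we write $a(\pi)=\sum_\theta a(\theta)\pi(\theta)$.

\subsection{Stochastic Structure}

The prior $P$ on $\Theta\times B$ has full support. Let $\rho(b)$ be the conditional distribution of $\theta$ given $b$, and let $P_{-i}(\cdot|s)$ be that of $b_{-i}$ given $b_i=s$. As in DMP,
\begin{equation}\label{eq:rel}
P_{-i}(\cdot|s)\ne P_{-i}(\cdot|t)\quad\text{for all $i$ and all distinct }s,t\in B_i.
\end{equation}
The buyers and the mechanism know $P$, $v$ and $M$. Only buyer $i$ knows $(u_i,c_i)$.

\subsection{The implementation problem}

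We call $(u,c,v,P)$ an \emph{assignment problem} if it satisfies the assumptions above. Let $Z$ be the set of matchings, that is, of $n\times n$ arrays of zeros and ones with all row and column sums at most one. Let $Z_{-i}$ consist of those that leave buyer $i$ unmatched. Given valuations $w_i$, externality costs $d_i$ and seller costs $\kappa_i$, put
\[
g_i(z;w_i,d_i,\kappa_i)=\sum_j\Big[w_{ij}-\sum_{p\ne i}\sum_{q\ne j}d_{ij}^{pq}z_{pq}-\kappa_{ij}\Big]z_{ij}.
\]
A matching is \emph{efficient} at $b$ if it maximizes $\sum_ig_i(z;u_i(\pi),c_i(\pi),v_i(\pi))$ for $\pi=\rho(b)$.

\section{The two-stage Implementation Game}

\subsection{A two-stage game}

A \emph{reward system} is a profile $\xi$ of functions $\xi_i:B\to\mathbb R_+$. It defines the following game $\Gamma(u,c,v,P,\xi)$.

\medskip
\textbf{Stage 1}: Each buyer $i$ observes $b_i$, announces some $r_i\in B_i$, and is credited with $\xi_i(r)$.

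\medskip
\textbf{Stage 2}: The mechanism reveals only $\pi=\rho(r)$. Each buyer $k$ reports functions $(w_k,d_k)$ of the state. The valuations $w_{kj}(\theta)$ are arbitrary real numbers, and the externality costs $d_{kj}^{pq}(\theta)$ are arbitrary nonnegative numbers.\footnote{DMP impose $d\ge0$ in their Section 3.4 and rely on it in their Section 4.1 and Lemmas A and B, although their Section 4.3 does not repeat it. Item 2 of Section~\ref{sec:disc} shows that it cannot simply be dropped.} Using any fixed tie-breaking rule, the mechanism selects
\[
\hat z\in\arg\max_{z\in Z}\sum_kg_k(z;w_k(\pi),d_k(\pi),v_k(\pi)).
\]
Buyer $i$ pays $v_{ij}(\pi)$ to the seller if he obtains object $j$. He also receives the VCG transfer $x_i(\hat z)$, where
\[
x_i(z)=G_i(z)-\max_{z'\in Z_{-i}}G_i(z'),\qquad G_i(z)=\sum_{k\ne i}g_k(z;w_k(\pi),d_k(\pi),v_k(\pi)).
\]

Conditional on the true signals $b$, his expected payoff is thus $U_i+\xi_i(r)$, where
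\begin{equation}\label{eq:U}
U_i=g_i\big(\hat z;u_i(\rho(b)),c_i(\rho(b)),v_i(\pi)\big)+x_i(\hat z).
\end{equation}

\subsection{Strategies and Equilibria in the two-stage Game}

Let $\Pi_i(r_i)=\{\rho(r_i,r_{-i}):r_{-i}\in B_{-i}\}$. A second-stage information set of buyer $i$ is a triple $(r_i,\pi,b_i)$ with $\pi\in\Pi_i(r_i)$. A strategy $(\alpha_i,\beta_i)$ specifies an announcement $\alpha_i(b_i)$ for each signal and a report $\beta_i(r_i,\pi,b_i)$ for each triple. An assessment adds a belief $\mu_i(\cdot|r_i,\pi,b_i)$ on $\Theta\times B_{-i}$ for each triple.

\medskip
\textbf{Definition 1}: A \emph{sequential dominant strategy assessment} is a Nash equilibrium $(\alpha^*,\beta^*)$, with beliefs $\mu^*$ derived from Bayes' rule, such that the following hold for every $i$ and $b_i$.
\begin{enumerate}
\item[(i)] $\alpha_i^*(b_i)=b_i$, and $\beta_i^*(b_i,\pi,b_i)=(u_i,c_i)$ for all $\pi\in\Pi_i(b_i)$.
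\item[(ii)] For every $\beta_{-i}$, the strategy $(\alpha_i^*,\beta_i^*)$ maximizes $i$'s expected payoff given $b_i$ against $(\alpha_{-i}^*,\beta_{-i})$.
\item[(iii)] For every $\beta_{-i}$ and $\pi\in\Pi_i(b_i)$, the report $\beta_i^*(b_i,\pi,b_i)$ is optimal against $(\alpha_{-i}^*,\beta_{-i})$ under the belief $\mu_i^*(\cdot|b_i,\pi,b_i)$.
\end{enumerate}

This is DMP's Definition 2, except that their condition (ii) is printed with an arbitrary $\alpha_{-i}$ in place of $\alpha_{-i}^*$. We call the printed condition (ii$^+$). The inequality that DMP set out to verify, in Part 3 of their Section 6.2, is our (ii). It evaluates the posterior and the reward at the opponents' true signals, and $\alpha_{-i}$ enters only as an argument of the arbitrary functions $\beta_{-i}$.

\subsection{The Main Result}

Let $\alpha_i^*(b_i)=b_i$, and let $\beta_i^*$ report $(u_i,c_i)$ at every information set. Let $\mu_i^*(\cdot|r_i,\pi,b_i)$ be $P(\cdot|b_i)$ conditioned on the event $\rho(r_i,b_{-i})=\pi$. This event has positive probability because $P$ has full support.

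\medskip
\textbf{Theorem 1}: \emph{For every assignment problem $(u,c,v,P)$ there is a reward system $\xi$, depending only on $P$ and $M$, such that $(\alpha^*,\beta^*,\mu^*)$ is a sequential dominant strategy assessment of $\Gamma(u,c,v,P,\xi)$ in the sense of Definition 1.}

\medskip
The equilibrium matching is efficient by construction. The proof shows that a deviation raises $U_i$ by at most $M$, so that any reward system will do if it satisfies
\begin{equation}\label{eq:margin}
\sum_{b_{-i}}\big[\xi_i(s,b_{-i})-\xi_i(t,b_{-i})\big]P_{-i}(b_{-i}|s)\ge M\quad\text{for all $i$ and all distinct }s,t\in B_i.
\end{equation}

\subsection{Remarks}\label{sec:rem}

A single example explains why neither the statement nor the bound $M$ can be improved.

\medskip
\textbf{Example}: Let $n\ge2$ and let $P$ be any admissible prior. Let $u_{kk}(\theta)=M$ for all $k$ and $\theta$, and let all other valuations and all costs be zero. Fix a buyer $i$ and a function $f:\Delta(\Theta)\to[0,M]$. Suppose that, when $\pi$ is posted, one opponent reports the valuation $f(\pi)$ for object $i$ in every state, and that every other number reported by the opponents is zero. Buyer $i$ then faces a second-price auction for object $i$. Whatever happened in stage 1, reporting $(u_i,c_i)$ gives him
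\[
U_i=M-f(\pi).
\]

\textbf{Proposition 1}: \emph{In the Example, if $\rho$ is not constant, then no reward system makes a truthful profile satisfy (ii$^+$).}

\medskip
\textbf{Proof}: Since $\rho$ is not constant, two profiles $(s,r_{-i})$ and $(t,r_{-i})$ that differ in only one coordinate have different posteriors. Label them so that $\xi_i(t,r_{-i})\ge\xi_i(s,r_{-i})$. Let the opponents announce $r_{-i}$ whatever their signals, and let $f$ equal $M$ at $\rho(s,r_{-i})$ and $0$ elsewhere. With signal $s$, buyer $i$ gets $\xi_i(s,r_{-i})$ from honesty and $\xi_i(t,r_{-i})+M$ from announcing $t$. \hfill$\square$

\medskip
For a concrete case, take the \emph{binary prior}: $\theta\in\{0,1\}$ is uniform, and the signals $b_k\in\{0,1\}$ are conditionally independent and equal to $\theta$ with probability $3/4$. It satisfies (\ref{eq:rel}), and $\rho$ is not constant.

When $\rho$ is one-to-one, condition (\ref{eq:margin}) is also necessary for (ii) in the Example. To see this, let $f$ equal $M$ on $\Pi_i(s)$ and $0$ elsewhere. A buyer with signal $s$ then gets $U_i=0$ from honesty and $U_i=M$ from any lie.

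Finally, Part 2 of DMP's proof asserts that moving the posterior from $\pi$ to $\pi'$ gains at most $(2+n)(2n+1)M\|\pi-\pi'\|$, for arbitrary $\beta_{-i}$. In the Example the gain can be $M$ however close the two distinct posteriors are, so this estimate fails. Their Lemma B holds the reported functions fixed as $\pi$ varies, whereas $\beta_{-i}$ may change them. The proof below therefore also closes a gap.

\section{The problem for large $n$}\label{sec:large}

\textbf{Definition 2}: A sequence of assignment problems, one for each $n\ge2$, with common $\Theta$ and $M$, is \emph{conditionally independent} if every $B_i$ equals a fixed set $X$ and
\[
P^n(\theta,b)=\lambda(\theta)\prod_{k=1}^nQ(b_k|\theta)
\]
for fixed $\lambda$ and $Q(\cdot|\theta)$ of full support. We also require that the distribution $\hat P(\cdot|s)$ of one buyer's signal, given that another's is $s$, be different for different $s$.

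\medskip
DMP's Theorem 2 asserts that such a sequence admits sequential dominant strategy assessments with total rewards tending to zero. This fails even under Definition 1. Take the Example with the binary prior. If $K$ buyers announce $1$, the posted odds of state $1$ are $3^{2K-n}$. Hence $\pi$ determines $K$, and we may take $f=M(1-K/n)$. A buyer with signal $0$ then raises $U_i$ by $M/n$ by announcing $1$. Since rewards are nonnegative, (ii) forces $E[\xi_i(b)\mid b_i=0]\ge M/n$ for each $i$. Expected total rewards are thus at least $M/2$ for every $n$.

Small rewards do suffice against a narrower class of opponents, which includes the honest ones.

\medskip
\textbf{Theorem 2}: \emph{For every conditionally independent sequence there are constants $C>0$ and $h\in(0,1)$, and reward systems with $\sum_i\xi_i^n(r)\le Cn^3h^n$ for all $n$ and $r$, under which $(\alpha^*,\beta^*,\mu^*)$ is a Nash equilibrium assessment satisfying (i) and (iii). It also satisfies (ii) for those $\beta_{-i}$ whose reports have all entries in $[0,M]$ and do not depend on the posted distribution.}

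\section{Proof of Theorem 1}\label{sec:proof1}

\emph{Part 1: The second stage.} Whatever the other buyers report in stage 2, the following hold.
\begin{enumerate}
\item[(a)] If $\pi=\rho(b)$, then the report $(u_i,c_i)$ maximizes $U_i$ and yields $U_i\ge0$.
\item[(b)] For every $\pi$ and every report of buyer $i$, we have $U_i\le M$.
\end{enumerate}

For (a), note that the function $x_i(\cdot)$ does not depend on $i$'s second-stage report and differs from $G_i$ by a constant. So when $\pi=\rho(b)$ and $i$ reports $(u_i,c_i)$, the mechanism maximizes the right side of (\ref{eq:U}) over all matchings. The maximum is nonnegative, because both terms vanish at a maximizer of $G_i$ on $Z_{-i}$.

For (b), the first term of (\ref{eq:U}) is at most $M$, since $i$ obtains at most one object and costs are nonnegative. Removing $i$'s match, if any, from $\hat z$ gives a matching in $Z_{-i}$. It does not lower $G_i$, since reported externality costs are nonnegative. Hence $x_i(\hat z)\le0$.

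\medskip
\emph{Part 2: The rewards.} Write $P_s=P_{-i}(\cdot|s)$. By (\ref{eq:rel}) and finiteness, there is a $\delta>0$ such that $\delta\|P_s-P_t\|_2^2\ge M$ for all $i$ and all distinct $s,t\in B_i$. Define
\begin{equation}\label{eq:score}
\xi_i(t,r_{-i})=\delta\big(1+2P_t(r_{-i})-\|P_t\|_2^2\big),
\end{equation}
which is nonnegative because $\|P_t\|_2\le1$. If $i$ observes $s$ and announces $t$ while the others announce honestly, his expected reward is
\[
\delta\big(1+2P_s\cdot P_t-\|P_t\|_2^2\big)=\delta\big(1+\|P_s\|_2^2\big)-\delta\|P_s-P_t\|_2^2.
\]
This gives (\ref{eq:margin}).

\medskip
\emph{Part 3: Equilibrium.} Condition (i) and Bayes' rule hold by construction. Let the opponents use $(\alpha_{-i}^*,\beta_{-i})$, with $\beta_{-i}$ arbitrary.

If $i$ announces $b_i$, then $\pi=\rho(b)$. By (a), the report $(u_i,c_i)$ is optimal for each $b_{-i}$ separately. Averaging over $b_{-i}$ given $(b_i,\pi)$ proves (iii). Averaging given $b_i$ shows that no deviation confined to stage 2 is profitable.

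If $i$ announces a false signal, then, whatever he does next, $U_i\le M$ by (b), whereas honesty gives $U_i\ge0$ by (a). He gains at most $M$ in stage 2, and by (\ref{eq:margin}) he loses at least $M$ in expected reward. This proves (ii). Taking $\beta_{-i}=\beta_{-i}^*$ in (ii) shows that $(\alpha^*,\beta^*)$ is a Nash equilibrium. \hfill$\square$

\section{Proof of Theorem 2}

Condition (iii) and deviations confined to stage 2 are handled as above, for any rewards. It remains to deter a buyer $i$ with signal $s$ from announcing $t\ne s$. Let $\beta_{-i}$ be as in the theorem, and put $\pi=\rho(s,b_{-i})$ and $\pi'=\rho(t,b_{-i})$.

\medskip
\emph{Part 1: The gain from a lie.} Given $b_{-i}$, the opponents report the same functions at $\pi$ and at $\pi'$, and each reported $g_k$ lies in $[-nM,M]$ in every state. For a fixed matching $z$, posting $\pi'$ in place of $\pi$ therefore changes $G_i(z)$ by at most $n(n-1)M\|\pi-\pi'\|$. It changes $x_i(z)$ by at most twice that amount, and the payment to the seller by at most $M\|\pi-\pi'\|$. By the proof of (a), honesty secures $i$'s best matching when $\pi$ is posted. So the lie, followed by any report, raises $U_i$ by at most $2n^2M\|\pi-\pi'\|$.

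\medskip
\emph{Part 2: The effect on the posterior.} We use the standard affinity of \citet{Bh}. Let $\varepsilon=\min_{y,\theta}Q(y|\theta)>0$, and let $D$ be the set of pairs $(\theta,\theta')$ with $Q(\cdot|\theta)\ne Q(\cdot|\theta')$. By the Cauchy--Schwarz inequality there is an $h\in(0,1)$ with $\sum_{y\in X}\sqrt{Q(y|\theta)Q(y|\theta')}\le h$ on $D$.

Let $\sigma$ be the distribution of $\theta$ given $b_{-i}$. Then $\pi$ and $\pi'$ are proportional to $\sigma(\theta)Q(s|\theta)$ and $\sigma(\theta)Q(t|\theta)$, so both are at most $\sigma/\varepsilon$. In the identity
\[
\pi(\theta)-\pi'(\theta)=\sum_{\theta'}\big[\pi(\theta)\pi'(\theta')-\pi'(\theta)\pi(\theta')\big],
\]
the bracket therefore vanishes off $D$, and its absolute value is at most $\varepsilon^{-2}\sigma(\theta)\sigma(\theta')\le\varepsilon^{-2}\sqrt{\sigma(\theta)\sigma(\theta')}$. Since $P^n(b_{-i}|s)\le P^n(b_{-i})/\varepsilon$, the product form of $P^n$ gives
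\[
E\big[\|\pi-\pi'\|\bigm|b_i=s\big]\le\varepsilon^{-3}\sum_{(\theta,\theta')\in D}\sum_{b_{-i}}\sqrt{P^n(\theta,b_{-i})P^n(\theta',b_{-i})}\le\varepsilon^{-3}|\Theta|^2h^{n-1}.
\]
The expected gain from a lie is thus at most $M_n=2n^2M\varepsilon^{-3}|\Theta|^2h^{n-1}$.

\medskip
\emph{Part 3: The rewards.} Choose $\eta>0$ with $\|\hat P(\cdot|s)-\hat P(\cdot|t)\|_2^2\ge\eta$ whenever $s\ne t$. Following DMP, score each buyer against the next one, with indices taken modulo $n$:
\[
\xi_i^n(r)=\frac{M_n}{\eta}\Big(1+2\hat P(r_{i+1}|r_i)-\|\hat P(\cdot|r_i)\|_2^2\Big).
\]
By the computation following (\ref{eq:score}), a lie costs at least $M_n$ in expected reward, so it is unprofitable. The rewards are nonnegative and sum to at most $3nM_n/\eta$, which has the form $Cn^3h^n$. Since $\beta_{-i}^*$ belongs to the class considered, $(\alpha^*,\beta^*)$ is a Nash equilibrium. \hfill$\square$

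\section{Discussion}\label{sec:disc}

1. Theorem 1 does not depend on the choice of scoring rule. DMP's spherical rewards $\xi_i(t,r_{-i})=\delta P_t(r_{-i})/\|P_t\|_2$ have expectation $\delta P_s\cdot P_t/\|P_t\|_2$ given signal $s$. By (\ref{eq:rel}) and the Cauchy--Schwarz inequality, this is uniquely maximized at $t=s$. These rewards therefore satisfy (\ref{eq:margin}) for large $\delta$, and our proof covers DMP's own mechanism.

\medskip
\noindent 2. Reported externality costs cannot be allowed to range over all of $\mathbb R$. In the Example, suppose that $\rho$ is one-to-one and $|B_i|\ge2$, and fix $s\in B_i$. Let an opponent $k$ report $d_{kk}^{ii}=-L<0$ in every state whenever $\pi\notin\Pi_i(s)$, and let every other number reported by the opponents be zero. A buyer $i$ with signal $s$ then gets $U_i=M$ from honesty and $U_i=M+L$ from a lie. No reward system deters this for all $L$.

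\medskip
\noindent 3. Proposition 1 has a converse. If $\rho$ is constant, then announcements affect neither $\pi$ nor the opponents' reports, and $\pi=\rho(b)$ always. By (a), the rewards $\xi=0$ then give (ii$^+$) and (iii). For $n\ge2$, the printed form of DMP's theorem thus holds for all $(u,c,v)$ at a given prior exactly when the signals carry no information about the state.

\medskip
\noindent 4. Like DMP, we make no claim that $\beta_i^*$ is optimal after buyer $i$ has himself lied. The proof never needs to identify his best report at such an information set, because (b) bounds the payoff from all of them.

\end{document}
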